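# A Short Convergence Proof for Decentralized Stochastic Minimax Optimization with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Shi, Qiu, Wang and Gao (2026) proved that CE-DSGDAR, a decentralized gradient descent ascent method with error feedback, finds an $\epsilon$-stationary point of a nonconvex-strongly-concave problem in $O(\kappa^4/(K\delta^3(1-\lambda)^4\epsilon^3))$ iterations. Their proof determines the thirteen coefficients of a potential function from a circular system of inequalities. We prove the same theorem with three short lemmas and no such system. The main step is an energy estimate for compressed gossip with an arbitrary input, which eliminates all compression errors before the objective function enters. The proof also admits larger step sizes. For small $\epsilon$, these give the complexity $O(\kappa^3/(K\epsilon^3))$.

## 1. Introduction

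Minimax problems arise in adversarial training, distributionally robust learning and AUC maximization. When the data are spread over $K$ workers that communicate only with their neighbors, the problem takes the form

$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y)=\frac1K\sum_{k=1}^K f^{(k)}(x,y),\tag{1}$$

where $f^{(k)}(x,y)=\mathbb E[f^{(k)}(x,y;\xi^{(k)})]$ is the loss of worker $k$.

Zhang et al. (2026) introduced CE-DSGDAR to solve Eq. (1) with compressed messages, and their Theorem 4.4 gives its convergence rate. Theirs is the only proof of this theorem that we know. It uses ten lemmas and about three hundred numbered displays. Its length has two causes.

1) **Many error sequences.** The algorithm communicates two variables and two gradient trackers. Each has a consensus error and a compression error, and all eight errors enter the potential function.

2) **Circular dependence.** These errors drive one another, so each coefficient of the potential function is constrained by the others.

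We avoid both by estimating whole trajectories in a single norm. Our contributions are as follows.

- We bound the movement and the consensus error of compressed gossip in terms of its input alone (Lemma B.1). This one estimate covers all four communicated sequences.
- We give a self-contained proof of the theorem of Zhang et al. (2026), with the same algorithm, assumptions, parameter orders and rate.
- From the same final inequality, we obtain a smaller iteration complexity at high accuracy (Corollary 4.6).

## 2. Related Works

### 2.1. Stochastic Minimax Optimization

Lin et al. (2020) analyzed gradient descent ascent through the primal function $F=\max_y f$. Yang et al. (2020; 2022) used potentials of the form $F+c(F-f)$. Our Lemma B.3 adapts their argument with $c=1$. It retains the negative squared step length, as in the analysis of PAGE (Li et al., 2021). The gradient estimator of CE-DSGDAR is STORM (Cutkosky & Orabona, 2019).

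### 2.2. Decentralized Optimization

Xin et al. (2021) combined STORM with gradient tracking and bounded the accumulated local and averaged estimation errors. Our Lemma B.2 is a version of this standard calculation. For minimax problems without compression, a leading term of order $\kappa^3/(K\epsilon^3)$ is known (Xian et al., 2021; Cai et al., 2026). The idea of closing a cycle of inequalities between trajectory norms comes from the small-gain analysis of Nedić et al. (2017).

### 2.3. Communication-Efficient Decentralized Optimization

The communication step of CE-DSGDAR is CHOCO-Gossip (Koloskova et al., 2019), which Koloskova et al. (2020) already treated as a separate module under a bounded-gradient assumption. For minimization, BEER (Zhao et al., 2022), DoCoM (Yau & Wai, 2023) and MoTEF (Islamov et al., 2024) combine it with gradient tracking. DoCoM is the closest algorithm, since its updates have the form of the primal updates below. These three analyses keep the compression and consensus errors in a joint potential function, and their gossip coefficients shrink with the spectral gap. Recent works improve the dependence on the network by changing the algorithm (Alghunaim & Yuan, 2026; Yang et al., 2026).

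Lemma B.1 pays for the compression error with the squared step length. This device comes from EF21 and its primal variant (Richtárik et al., 2021; Gruntkowska et al., 2023). We apply it to the quadratic form of $I-W$, where $W$ is the mixing matrix. We have not seen the resulting estimate elsewhere.

## 3. Decentralized Minimax Algorithm with Compressed Communication

### 3.1. Problem Setup

We keep the numbering of the assumptions in Zhang et al. (2026).

**Assumption 3.1.** For some $\delta\in(0,1]$, the compressor obeys $\|x-\mathcal C(x)\|^2\le(1-\delta)\|x\|^2$ for all $x$.

**Assumption 3.2.** The mixing matrix $W\in\mathbb R_+^{K\times K}$ is symmetric and doubly stochastic. The second largest modulus of its eigenvalues is $\lambda<1$.

### 3.2. Algorithm

A capital letter denotes the matrix whose $k$-th column is held by worker $k$. For example, $X_t=[x_t^{(1)},\dots,x_t^{(K)}]$. The compressor acts column by column. Given a state $S$, its public copy $\hat S$, an input $D$ and a coefficient $a$, define $(S',\hat S')=\mathrm{Gossip}_a(S,\hat S;D)$ by

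$$\hat S'=\hat S+\mathcal C(S+D-\hat S),\qquad S'=S+D-a\hat S'(I-W).\tag{2}$$

CE-DSGDAR applies this map four times per iteration. We write $z=(x,y)$.

---

**Algorithm 1** CE-DSGDAR (Zhang et al., 2026), in matrix form

Set $x_0^{(k)}=\hat x_0^{(k)}=x_0$ and $y_0^{(k)}=\hat y_0^{(k)}=y_0$. Let $(g_0^{(k)},h_0^{(k)})$ be the mean of $B$ stochastic gradients of $f^{(k)}$ at $z_0$. Set $U_0=G_0$, $V_0=H_0$ and $\hat U_0=\hat V_0=0$. For $t=0,\dots,T-1$:

1. $(X_{t+1},\hat X_{t+1})=\mathrm{Gossip}_{\alpha_x\eta}(X_t,\hat X_t;-\gamma_x\eta U_t)$.
2. $(Y_{t+1},\hat Y_{t+1})=\mathrm{Gossip}_{\alpha_y\eta}(Y_t,\hat Y_t;\gamma_y\eta V_t)$.
3. Each worker draws $\xi_{t+1}^{(k)}$ and computes

$$\begin{aligned}
g_{t+1}^{(k)}&=(1-\rho_x\eta^2)\big(g_t^{(k)}-\nabla_xf^{(k)}(z_t^{(k)};\xi_{t+1}^{(k)})\big)+\nabla_xf^{(k)}(z_{t+1}^{(k)};\xi_{t+1}^{(k)}),\\
h_{t+1}^{(k)}&=(1-\rho_y\eta^2)\big(h_t^{(k)}-\nabla_yf^{(k)}(z_t^{(k)};\xi_{t+1}^{(k)})\big)+\nabla_yf^{(k)}(z_{t+1}^{(k)};\xi_{t+1}^{(k)}).
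\end{aligned}$$

4. $(U_{t+1},\hat U_{t+1})=\mathrm{Gossip}_{\alpha_u}(U_t,\hat U_t;G_{t+1}-G_t)$.
5. $(V_{t+1},\hat V_{t+1})=\mathrm{Gossip}_{\alpha_v}(V_t,\hat V_t;H_{t+1}-H_t)$.

---

## 4. Convergence Analysis

### 4.1. Assumptions

**Assumption 4.1.** For all $k,z,z'$, we have $\mathbb E\|\nabla_xf^{(k)}(z;\xi)-\nabla_xf^{(k)}(z';\xi)\|^2\le L^2\|z-z'\|^2$, and likewise for $\nabla_y$.

**Assumption 4.2.** Each of $\nabla_xf^{(k)}(z;\xi)$ and $\nabla_yf^{(k)}(z;\xi)$ has variance at most $\sigma^2$.

**Assumption 4.3.** Each $f^{(k)}(x,\cdot)$ is $\mu$-strongly concave.

Put $\kappa=L/\mu\ge1$, $y^*(x)=\arg\max_yf(x,y)$ and $F(x)=f(x,y^*(x))$. As in the original proof, stochastic gradients are unbiased, all samples are independent, and $F_*=\inf F$ is finite. The full gradient $\nabla=(\nabla_x,\nabla_y)$ has variance at most $2\sigma^2$ and mean-square Lipschitz constant $\ell=\sqrt2L$.

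### 4.2. Convergence Rate

Define

$$\begin{aligned}
\beta&=\eta^2\max\{\rho_x,\rho_y\},&\tau&=\eta\sqrt{K\min\{\rho_x,\rho_y\}},\\
\omega&=(1-\lambda)\min\{\alpha_u,\alpha_v\},\qquad&\theta&=\min\{(1-\lambda)\alpha_x\eta,\ (1-\lambda)\alpha_y\eta,\ \tau\}.
\end{aligned}$$

We call positive hyperparameters *admissible* if

$$\alpha_x\eta,\ \alpha_y\eta,\ \alpha_u,\ \alpha_v\le\frac\delta8,\qquad \eta,\beta\le1,\qquad \gamma_x\le\frac{\gamma_y}{4\kappa^2},\qquad \gamma_y\eta\le\frac{\min\{\theta,\omega\}}{96\ell}.\tag{3}$$

As in Zhang et al. (2026), order notation hides $L$, $\sigma$, $F(x_0)-F_*$, $\|y_0-y^*(x_0)\|$ and $\frac1K\sum_k\|\nabla f^{(k)}(z_0)\|^2$. It hides no further dependence on $K,\kappa,\delta,\lambda$ or $\epsilon$. The values of $B$ and $T$ are rounded up.

**Theorem 4.4** (Zhang et al., 2026). *Let Assumptions 3.1–4.3 hold. Run Algorithm 1 with admissible hyperparameters of the orders*

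$$\begin{gathered}
\rho_x,\rho_y=\Theta\Big(\frac1K\Big),\qquad\alpha_x,\alpha_y=\Theta\big(\delta^2(1-\lambda)\big),\qquad\alpha_u,\alpha_v=\Theta\big(\delta(1-\lambda)\big),\\
\gamma_x=\Theta\Big(\frac{\delta^3(1-\lambda)^4}{\kappa^3}\Big),\qquad\gamma_y=\Theta\Big(\frac{\delta^3(1-\lambda)^4}{\kappa}\Big),\qquad\eta=\Theta\Big(\frac{K\epsilon}\kappa\Big),\\
B=\Theta\Big(\frac1\epsilon\Big),\qquad T=\Theta\Big(\frac{\kappa^4}{K\delta^3(1-\lambda)^4\epsilon^3}\Big).
\end{gathered}$$

*Then the averages $\bar x_t=\frac1K\sum_kx_t^{(k)}$ satisfy*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le O(\epsilon^2).$$

*Remark 4.5.* Admissible parameters of these orders exist for every $\eta\le1$. Take

$$\rho_x=\rho_y=\frac1K,\qquad\alpha_x=\alpha_y=\frac{\delta^2(1-\lambda)}8,\qquad\alpha_u=\alpha_v=\frac{\delta(1-\lambda)}8,\qquad\gamma_y=4\kappa^2\gamma_x=\frac{\delta^3(1-\lambda)^4}{768\,\kappa\ell}.$$

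Then $\theta=\delta^2(1-\lambda)^2\eta/8\le\omega$, and Eq. (3) holds. Eq. (3) takes the place of conditions (306)–(309) of the original proof, which also require $\eta\le1$, that is, $\epsilon=O(\kappa/K)$.

The proof also covers larger steps.

**Corollary 4.6.** *Let Assumptions 3.1–4.3 hold, and suppose $\eta=K\epsilon/\kappa\le\delta^2(1-\lambda)^2/64$. Set*

$$\rho_x=\rho_y=\frac1K,\qquad\alpha_x\eta=\alpha_y\eta=\alpha_u=\alpha_v=\frac\delta8,\qquad\gamma_y=4\kappa^2\gamma_x=\frac1{96\ell},\qquad B=\Big\lceil\frac\kappa{K\epsilon}\Big\rceil.$$

*Then the conclusion of Theorem 4.4 holds with $T=\lceil\kappa^3/(K\epsilon^3)\rceil$.*

### 4.3. Proof Sketch

Lemma B.1 shows that the local gradient steps control the movement and the disagreement of the variables. Lemma B.2 shows that this movement controls the error and the increments of STORM. By Lemma B.1 again, those increments control the disagreement of the trackers.

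Up to noise and initial terms, every error is therefore bounded by a multiple of the length of the *averaged* steps. Lemma B.3 shows that $2F-f$ decreases by enough to pay for that length. Appendices A and B contain the complete proof.

## 5. Conclusions

The circular system of coefficients in the analysis of CE-DSGDAR can be avoided. Once compressed gossip is bounded in terms of its input, the rate follows from a variance estimate and a descent inequality. For small $\epsilon$, the same argument gives an iteration complexity that depends on neither the compressor nor the network.

## References

Alghunaim, S. A. and Yuan, K. CED-EF: Compressed exact diffusion with error feedback for multi-agent learning. arXiv:2608.23013, 2026.

Cai, H., Alghunaim, S. A., and Sayed, A. H. Decentralized accelerated nonconvex minimax optimization via exact diffusion. *ICASSP*, 2026.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. *NeurIPS*, 2019.

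Gruntkowska, K., Tyurin, A., and Richtárik, P. EF21-P and friends: Improved theoretical communication complexity for distributed optimization with bidirectional compression. *ICML*, 2023.

Islamov, R., Gao, Y., and Stich, S. U. Towards faster decentralized stochastic optimization with communication compression. arXiv:2405.20114, 2024.

Koloskova, A., Stich, S. U., and Jaggi, M. Decentralized stochastic optimization and gossip algorithms with compressed communication. *ICML*, 2019.

Koloskova, A., Lin, T., Stich, S. U., and Jaggi, M. Decentralized deep learning with arbitrary communication compression. *ICLR*, 2020.

Li, Z., Bao, H., Zhang, X., and Richtárik, P. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. *ICML*, 2021.

Lin, T., Jin, C., and Jordan, M. I. On gradient descent ascent for nonconvex-concave minimax problems. *ICML*, 2020.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 27(4), 2017.

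Richtárik, P., Sokolov, I., and Fatkhullin, I. EF21: A new, simpler, theoretically better, and practically faster error feedback. *NeurIPS*, 2021.

Xian, W., Huang, F., Zhang, Y., and Huang, H. A faster decentralized algorithm for nonconvex minimax problems. *NeurIPS*, 2021.

Xin, R., Khan, U. A., and Kar, S. A hybrid variance-reduced method for decentralized stochastic non-convex optimization. *ICML*, 2021.

Yang, J., Kiyavash, N., and He, N. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. *NeurIPS*, 2020.

Yang, J., Orvieto, A., Lucchi, A., and He, N. Faster single-loop algorithms for minimax optimization without strong concavity. *AISTATS*, 2022.

Yang, S., Yang, W., Jiang, W., Wan, Y., and Zhang, L. Optimal regret for communication-efficient decentralized online learning. arXiv:2610.38334, 2026.

Yau, C.-Y. and Wai, H.-T. DoCoM: Compressed decentralized optimization with near-optimal sample complexity. *TMLR*, 2023.

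Zhang, Y., Shi, X., Qiu, M., Wang, Y., and Gao, H. On the convergence of decentralized stochastic minimax optimization algorithm with compressed communication. *ICML*, PMLR 306, 2026.

Zhao, H., Li, B., Li, Z., Richtárik, P., and Chi, Y. BEER: Fast $O(1/T)$ rate for decentralized nonconvex optimization with communication compression. *NeurIPS*, 2022.

## A. Terminology

We identify a vector with the matrix that repeats it in $K$ columns. For a matrix $A$ with $K$ columns, $\bar A$ is the mean of its columns and $A^\perp=A-\bar A$. For a sequence of random matrices $A_t$, put

$$|A_t|^2=\frac1K\mathbb E\|A_t\|_F^2,\qquad\|A\|_T^2=\sum_{t=0}^{T-1}|A_t|^2,\qquad\Delta A_t=A_{t+1}-A_t.$$

Both $|\cdot|$ and $\|\cdot\|_T$ are $L^2$ norms, so they obey the triangle inequality. By induction on $t$, all iterates have finite second moments.

Let $r=\gamma_x\eta$ and $s=\gamma_y\eta$. Eq. (3) implies $4\kappa^2r\le s\le1/(4L)$. We stack the primal and dual blocks:

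$$Z_t=\begin{bmatrix}X_t\\Y_t\end{bmatrix},\qquad M_t=\begin{bmatrix}G_t\\H_t\end{bmatrix},\qquad P_t=\begin{bmatrix}U_t\\V_t\end{bmatrix},\qquad D_t=\begin{bmatrix}-rU_t\\sV_t\end{bmatrix}.$$

Since $(I-W)\mathbf 1=0$, Eq. (2) changes the mean of the state by exactly the mean of the input. As $P_0=M_0$, it follows that $\bar P_t=\bar M_t$ and

$$\bar z_{t+1}-\bar z_t=\bar D_t=(-r\bar g_t,\ s\bar h_t).\tag{4}$$

Finally, let $J_t$ have columns $\nabla f^{(k)}(z_t^{(k)})$. The local and global gradient errors are

$$E_t=M_t-J_t,\qquad e_t=\bar M_t-\nabla f(\bar z_t).$$

## B. Convergence Analysis of CE-DSGDAR

Throughout, Assumptions 3.1–4.3 and Eq. (3) are in force.

### B.1. Useful Lemmas

**Lemma B.1** (Gossip). *Let $0<a\le\delta/8$ and $(S_{t+1},\hat S_{t+1})=\mathrm{Gossip}_a(S_t,\hat S_t;A_t)$, where the initial values and the inputs $A_t$ are arbitrary square-integrable matrices. Then*

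$$\max\big\{\|\Delta S\|_T,\ a(1-\lambda)\|S^\perp\|_T\big\}\le4\|A\|_T+2|S_0^\perp|+|S_0-\hat S_0|.$$

*Proof.* The symmetric matrix $Q=a(I-W)$ annihilates $\mathbf 1$, and its other eigenvalues lie in $[a(1-\lambda),\delta/4]$. It therefore suffices to bound

$$N=\big(\|\Delta S\|_T^2+\|SQ\|_T^2\big)^{1/2}.$$

Put $R_t=S_t-\hat S_t$ and $R_t^+=R_{t+1}$. The two updates in Eq. (2) can be rewritten as

$$R_{t+1}=\big[R_t+A_t-\mathcal C(R_t+A_t)\big]+\Delta S_t-A_t,\tag{5}$$

$$\Delta S_t+S_{t+1}Q=A_t+R_{t+1}Q.\tag{6}$$

Since $\sqrt{1-\delta}\le1-\delta/2$, Eq. (5) gives

$$\|R^+\|_T\le(1-\tfrac\delta2)\|R\|_T+2\|A\|_T+N.$$

Using $\|R\|_T\le|R_0|+\|R^+\|_T$, we get

$$\tfrac\delta2\|R^+\|_T\le|R_0|+2\|A\|_T+N.\tag{7}$$

Next, take squared norms in Eq. (6). In the inner product of $|\cdot|$, the cross term on the left satisfies

$$2\langle S_{t+1}-S_t,\ S_{t+1}Q\rangle\ge|S_{t+1}Q^{1/2}|^2-|S_tQ^{1/2}|^2,$$

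and this lower bound telescopes. Summing over $t<T$ and adding $|S_0Q|^2$ to both sides yields

$$N^2\le|S_0Q|^2+|S_0Q^{1/2}|^2+\|A+R^+Q\|_T^2\le|S_0^\perp|^2+\|A+R^+Q\|_T^2.$$

Take square roots and apply Eq. (7):

$$N\le|S_0^\perp|+\|A\|_T+\tfrac\delta4\|R^+\|_T\le|S_0^\perp|+2\|A\|_T+\tfrac12|R_0|+\tfrac12N.$$

Rearranging proves the lemma. $\square$

**Lemma B.2** (Estimator). *With $\nu=\sqrt2\,\sigma\big(\beta\sqrt T+B^{-1/2}\big)$,*

$$\tau\|\bar E\|_T\le\ell\|\Delta Z\|_T+\nu,\qquad\|\Delta M\|_T\le3\ell\|\Delta Z\|_T+2\nu.$$

*Proof.* Let $\Lambda=\mathrm{diag}(\rho_x\eta^2I_{d_x},\rho_y\eta^2I_{d_y})$, so that $(\tau^2/K)I\preceq\Lambda\preceq\beta I\preceq I$. Step 3 of Algorithm 1 reads

$$E_{t+1}=(I-\Lambda)E_t+\Xi_t,$$

where the $k$-th column of $\Xi_t$ is

$$\zeta(z_{t+1}^{(k)})-\zeta(z_t^{(k)})+\Lambda\zeta(z_t^{(k)}),\qquad\zeta(z)=\nabla f^{(k)}(z;\xi_{t+1}^{(k)})-\nabla f^{(k)}(z).$$

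The matrices $E_t$, $Z_t$ and $Z_{t+1}$ are determined before the samples $\xi_{t+1}^{(k)}$ are drawn. A variance is at most a second moment, so Assumptions 4.1 and 4.2 give $|\Xi_t|\le\ell|\Delta Z_t|+\sqrt2\sigma\beta$. Also $|E_0|^2\le2\sigma^2/B$. Hence

$$|E_0|+\|\Xi\|_T\le\ell\|\Delta Z\|_T+\nu.\tag{8}$$

Given the past, the columns of $\Xi_t$ are independent and centered. Together with $(I-\Lambda)^2\preceq I-\Lambda$, this gives

$$\begin{aligned}
|E_{t+1}|^2&\le|E_t|^2-|\Lambda^{1/2}E_t|^2+|\Xi_t|^2,\\
|\bar E_{t+1}|^2&\le|\bar E_t|^2-|\Lambda^{1/2}\bar E_t|^2+|\Xi_t|^2/K.
\end{aligned}$$

Independence also gives $|\bar E_0|^2=|E_0|^2/K$. Summing over $t<T$ shows that both $\|\Lambda^{1/2}E\|_T$ and $\sqrt K\|\Lambda^{1/2}\bar E\|_T$ are at most $|E_0|+\|\Xi\|_T$. The first claim now follows from Eq. (8).

For the second claim, write $\Delta M=\Delta J+\Xi-\Lambda E$. The first term has norm at most $\ell\|\Delta Z\|_T$. Each of the other two has norm at most $\ell\|\Delta Z\|_T+\nu$. $\square$

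**Lemma B.3** (Descent). *With $\Phi(x,y)=2F(x)-f(x,y)$,*

$$rs\|\nabla F(\bar x)\|_T^2+\tfrac12\|\bar D\|_T^2\le2s\big(\Phi(z_0)-F_*\big)+s^2\|e\|_T^2.$$

*Proof.* We first recall the standard properties of $F$ (cf. Lin et al., 2020). Strong concavity gives $\mu\|y-y^*(x)\|\le\|\nabla_yf(x,y)\|$. Taking $y=y^*(x')$ shows that $y^*$ is $\kappa$-Lipschitz. The difference $F(x')-F(x)$ lies between the values of $f(x',y)-f(x,y)$ at $y=y^*(x)$ and at $y=y^*(x')$. Hence $\nabla F(x)=\nabla_xf(x,y^*(x))$. It follows that $F$ is $2\kappa L$-smooth and that

$$b=\nabla F-\nabla_xf\quad\text{satisfies}\quad\|b\|\le\kappa\|\nabla_yf\|.$$

Fix $t$, omit it from the notation, and evaluate all gradients at $\bar z_t$. Write $\bar D=(\bar D_x,\bar D_y)$ and $e=(e_x,e_y)$. By Eq. (4) and the smoothness of $F$ and $f$,

$$\Phi(\bar z_{t+1})-\Phi(\bar z_t)\le-r\langle\nabla F+b,\bar g\rangle-s\langle\nabla_yf,\bar h\rangle+3\kappa L\|\bar D_x\|^2+L\|\bar D_y\|^2.$$

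Since $\nabla F-\bar g=b-e_x$ and $\bar h-\nabla_yf=e_y$, polarization and Young's inequality give

$$\begin{aligned}
-\langle\nabla F,\bar g\rangle&\le-\tfrac12\|\nabla F\|^2-\tfrac12\|\bar g\|^2+\|b\|^2+\|e_x\|^2,\\
-\langle b,\bar g\rangle&\le\tfrac14\|\bar g\|^2+\|b\|^2,\\
-\langle\nabla_yf,\bar h\rangle&=-\tfrac12\|\nabla_yf\|^2-\tfrac12\|\bar h\|^2+\tfrac12\|e_y\|^2.
\end{aligned}$$

Because $4\kappa^2r\le s$, we have $2r\|b\|^2\le\frac s2\|\nabla_yf\|^2$ and $r\le\frac s2$. Therefore

$$\Phi(\bar z_{t+1})-\Phi(\bar z_t)\le-\frac r2\|\nabla F\|^2-\Big(\frac1{4r}-3\kappa L\Big)\|\bar D_x\|^2-\Big(\frac1{2s}-L\Big)\|\bar D_y\|^2+\frac s2\|e\|^2.$$

Both coefficients in parentheses are at least $\frac1{4s}$, since $\frac1{4r}\ge\frac{\kappa^2}s$, $L\le\frac1{4s}$ and $\kappa\ge1$. Take expectations, sum over $t<T$, use $\Phi\ge F\ge F_*$, and multiply by $2s$. $\square$

### B.2. Proof of Theorem 4.4

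*Proof.* Apply Lemma B.1 to $X$, $Y$, $U$ and $V$. The initial terms vanish for $X$ and $Y$. For $U$ and $V$ they are at most $3|G_0|$ and $3|H_0|$. Stacking the blocks, by the triangle inequality in $\mathbb R^2$, gives

$$\|\Delta Z\|_T\le4\|D\|_T,\qquad\theta\|Z^\perp\|_T\le4\|D\|_T,\qquad\omega\|P^\perp\|_T\le4\|\Delta M\|_T+3|M_0|.\tag{9}$$

**Local steps.** By $r\le s$, Eq. (9) and Lemma B.2,

$$\|D\|_T\le\|\bar D\|_T+s\|P^\perp\|_T\le\|\bar D\|_T+\frac s\omega\big(48\ell\|D\|_T+8\nu+3|M_0|\big).$$

Eq. (3) gives $48s\ell/\omega\le\frac12$, so

$$\|D\|_T\le2\|\bar D\|_T+\frac{16s}\omega\big(\nu+|M_0|\big).\tag{10}$$

**Gradient error.** By smoothness, Eq. (9) and Lemma B.2, and since $\theta\le\tau$,

$$\|e\|_T\le\ell\|Z^\perp\|_T+\|\bar E\|_T\le\frac{8\ell}\theta\|D\|_T+\frac\nu\tau.$$

Insert Eq. (10) and use $16s\ell/\theta\le\frac12$, which follows from Eq. (3). We obtain

$$s\|e\|_T\le\tfrac12\|\bar D\|_T+s\psi,\qquad\text{where}\quad\psi=\frac\nu\tau+128\chi\big(\nu+|M_0|\big),\quad\chi=\frac{s\ell}{\theta\omega}.$$

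Thus $s^2\|e\|_T^2\le\frac12\|\bar D\|_T^2+2s^2\psi^2$. The terms in $\bar D$ now cancel in Lemma B.3, which leaves

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le\frac{2(\Phi(z_0)-F_*)+2s\psi^2}{rT}.\tag{11}$$

This holds for all admissible hyperparameters and all $B,T\ge1$.

**Substitution.** The initial quantities are $O(1)$, because

$$\Phi(z_0)-F_*\le F(x_0)-F_*+\tfrac L2\|y_0-y^*(x_0)\|^2,\qquad|M_0|^2\le2\sigma^2+\frac1K\sum_k\|\nabla f^{(k)}(z_0)\|^2.$$

Also $\nu^2=O(\beta^2T+1/B)$. So the right side of Eq. (11) is

$$O\left(\frac1{rT}\Big(1+\frac s{\tau^2B}+s\chi^2\Big)+\frac{s\beta^2}r\Big(\frac1{\tau^2}+\chi^2\Big)\right).$$

The parameters of the theorem satisfy

$$\frac1{rT}=O(\epsilon^2),\qquad\frac sr=\Theta(\kappa^2),\qquad\tau=\Theta(\eta),\qquad\beta=\Theta\Big(\frac{\eta\epsilon}\kappa\Big),\qquad s=O(\eta).\tag{12}$$

Since $\eta\le1$, these relations give

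$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(\bar x_t)\|^2\le O(\epsilon^2)\Big(1+\frac{\gamma_y}{\eta B}+\eta\chi^2\Big).\tag{13}$$

Finally, $\gamma_y=O(1/\kappa)$ and $\eta B=\Omega(K/\kappa)$, so $\gamma_y/(\eta B)=O(1)$. Moreover $\theta=\Theta(\delta^2(1-\lambda)^2\eta)$ and $\omega=\Theta(\delta(1-\lambda)^2)$, so $\chi=\Theta(1/\kappa)$. The right side of Eq. (13) is therefore $O(\epsilon^2)$. $\square$

### B.3. Proof of Corollary 4.6

*Proof.* Here $\omega=\delta(1-\lambda)/8$ and $\theta=\tau=\eta\le\omega^2$. Eqs. (3) and (12) hold, so Eq. (13) applies. Its right side is $O(\epsilon^2)$, because $\gamma_y=O(1)$, $\eta B\ge1$ and $\eta\chi^2=\eta/(96\omega)^2\le1$. $\square$
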